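# A Degree Independent Rate of Convergence for Newton's Method on Trigonometric Inequalities with Slowly Varying Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the Newton algorithm of Mayne and Polak slows down as the number of design parameters grows. The constraints are convex bounds on a trigonometric polynomial of degree $N$, and the frequency axis is divided into $2N$ equal cells. We assume that the feasible polynomials are uniformly bounded, and that the bounds are met, with a fixed margin, by a polynomial whose degree is a fixed fraction below $N$. Apart from a fixed number of break points, the slope of each bound is at most $\eta N$ times the margin.

If $\eta<1$, every step, from any starting point, reduces the distance to the feasible set by a factor independent of $N$. If $\eta\ge1$ no such factor exists, and, when there are no break points, we find the exact power of $N$ by which the distance can exceed the step length. For scalar polynomials and piecewise constant bounds, we give an implementable version whose cost is nearly linear in $N$.

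## 1. Introduction

A standard task in filter design and in signal shaping is to adjust a trigonometric polynomial $p_z$, of degree at most $N$ and with values in $\mathbb R^r$, until

$$\phi^j(z,\alpha)\triangleq h^j(p_z(\alpha))-u^j(\alpha)\le0,\qquad \alpha\in A_j,\quad j=1,\dots,m. \tag{1}$$

Each $A_j$ is a closed arc of the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, or the whole circle. Each $h^j$ is convex with Lipschitz constant one, and each $u^j$ is Lipschitz continuous on $A_j$. Taking $h^j(y)=\pm y$ gives upper and lower masks. The modulus and the largest singular value give bounds on complex and on matrix valued responses.

Mayne and Polak [1] solve inequalities such as (1) by linearizing at the local maximizers of $\phi^j(z,\cdot)$ and taking the shortest step which satisfies the linearized constraints. They prove local quadratic convergence when the maximizers are nondegenerate and the corresponding gradients are linearly independent. A first order method supplies global convergence. Their constants depend on how independent the gradients are. For (1) this is a real concern, since the polynomial $\cos N\alpha$ touches the bound $|p|\le1$ at $2N$ points and there are only $2N+1$ parameters. Does the algorithm deteriorate as $N$ increases?

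The existing theory does not decide this. Later quadratically convergent methods, such as [2], are analyzed for one fixed problem. Error bounds derived from a strictly feasible point [3] lose a factor $\sqrt N$, and with the standard theory of projection methods [4] they guarantee a fixed reduction of the error only after $O(N)$ steps. Ingham's inequality [5] yields uniform independence only when the spacing of the points exceeds the critical one by a fixed factor.

The closest algorithms are the greedy and averaged projections of Zala, Kirby and Narayan [6], repeated clipping and filtering [7], and the linearization at singular value peaks used in passivity enforcement [8]. Other ways of imposing bounds on a polynomial are given in [9,10]. We know of no degree independent rate for a problem with two-sided bounds.

Our answer rests on an error bound. In the simplest case it says that, for every real $p$ of degree $N$, there is a $q$ of degree at most $N$ with $|q|\le1$ and

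$$\frac1{2\pi}\int_0^{2\pi}|p-q|^2\,d\alpha\le\frac CN\sum_{k=0}^{2N-1}\ \max_{k\pi/N\le\alpha\le(k+1)\pi/N}(|p(\alpha)|-1)_+^2 , \tag{2}$$

where $C$ is an absolute constant. Neither the degree nor the bound is relaxed.

The idea of the proof is as follows. Multiplying $p$ by a slowly varying gain $1-w$ lowers its peaks but raises its degree. Nearly all of the new frequencies cancel if the argument of $p$ is also displaced by $\tilde w/N$, where $\tilde w$ is the conjugate function of $w$. (This is the cancellation used in single sideband modulation.) Where $p$ touches a bound of relative slope $\eta N$, the displacement costs at most $\eta|\tilde w|$. Since $\|\tilde w\|_2\le\|w\|_2$, the gain wins when $\eta<1$.

In §2 we prove, under Assumptions 1–3 with $\eta<1$, the error bound and a global linear rate independent of $N$. We also obtain a quadratic rate, with constants independent of $N$, for linear constraints with uniformly nondegenerate maximizers. In §3 we show that the threshold $\eta=1$ is exact. An implementable version for scalar, piecewise constant bounds is given in §4.

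## 2. A Degree Independent Rate of Convergence

Let $z\in\mathbb R^n$, $n=r(2N+1)$, list the values of $p_z$ at $2N+1$ equally spaced points. An integral without a measure denotes a mean value over $\mathbb T$, and $\|\cdot\|_s$ is the corresponding $L^s$ norm. Thus

$$\|z\|^2=(2N+1)\|p_z\|_2^2,\qquad |p_z(\alpha)|\le\|z\|.$$

Let $F$ be the set of solutions of (1), and let $d(z)$ be the distance from $z$ to $F$. The *cells* are the intervals $I_k\triangleq[k\pi/N,(k+1)\pi/N]$, $k=0,\dots,2N-1$. The vector $e(z)\in\mathbb R^{2N}$ of violations is defined by

$$e_k(z)\triangleq\max\{0;\ \phi^j(z,\alpha),\ \alpha\in A_j\cap I_k,\ j=1,\dots,m\}.$$

Clearly $e_k(z)\le d(z)$.

**Algorithm 1.**

*Data:* $z_0\in\mathbb R^n$.

*Step 0:* Set $i=0$.

*Step 1:* If $e(z_i)=0$, stop.

*Step 2:* Choose a finite set $S_i$ of pairs $(j,\alpha)$, $\alpha\in A_j$, such that each positive $e_k(z_i)$ equals $\phi^j(z_i,\alpha)$ for some $(j,\alpha)\in S_i$ with $\alpha\in I_k$. For each pair choose a subgradient $\xi^j_\alpha$ of $h^j$ at $p_{z_i}(\alpha)$.

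*Step 3:* Let $v_i$ be the shortest $v$ such that $\phi^j(z_i,\alpha)+\langle\xi^j_\alpha,p_v(\alpha)\rangle\le0$ for all $(j,\alpha)\in S_i$.

*Step 4:* Set $z_{i+1}=z_i+v_i$, increase $i$ by one and return to Step 1. □

If the algorithm stops, we continue the sequence by repeating its last point. Algorithm 1 of [1], applied to (1) with each $A_j$ replaced by its pieces $A_j\cap I_k$, is a special case, provided that its activity parameter $\varepsilon_0$ is at least $d(z_0)$.

Let $B$ be the set of end points of those $A_j$ which are proper arcs. We call these the *break points* and denote their number by $J$. The ends of the cells are not counted. We make three assumptions.

**Assumption 1.** There is an $R\ge1$ such that $|p_z(\alpha)|\le R$ for all $z\in F$ and all $\alpha\in\mathbb T$.

**Assumption 2.** There are a $\tau\in(0,1]$ and a point $z^*$ such that $p^*\triangleq p_{z^*}$ has degree at most $(1-\tau)N$ and $\phi^j(z^*,\alpha)\le-1$ for all $j$ and all $\alpha\in A_j$.

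**Assumption 3.** There is an $\eta\ge0$ such that $|(u^j)'(\alpha)|\le\eta N\,|\phi^j(z^*,\alpha)|$ for all $j$ and almost all $\alpha\in A_j$. □

For the constraint $|p|\le1$ these hold with $R=\tau=1$ and $\eta=J=0$. Piecewise constant bounds have $\eta=0$.

We use three classical facts about trigonometric polynomials with values in a Hilbert space [11].

- Bernstein's inequality: $\|q'\|_t\le M\|q\|_t$ if $q$ has degree $M$ and $1\le t\le\infty$.
- M. Riesz's theorem: for $1<t<\infty$, conjugation and the projection $\Pi_+$ onto positive frequencies are bounded in $L^t$, with norms depending only on $t$. Conjugation multiplies the $k$th coefficient by $-\mathrm i\operatorname{sgn}k$.
- The Fejér kernel $\Phi_K$, whose coefficients are $(1-|k|/K)_+$, satisfies $0\le\Phi_K\le K$ and $\int\Phi_K=1$.

For a measure $\nu$ we write $\nu^K(\alpha)\triangleq\int\Phi_K(\alpha-\beta)\,d\nu(\beta)$. Proposition A1(i) of the Appendix gives

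$$\sum_k\max_{I_k}|N^{-l}p_y^{(l)}|^2\le9\|y\|^2,\qquad y\in\mathbb R^n,\quad l=0,1,\dots \tag{3}$$

**Lemma 2.1.** The step $v_i$ exists, $\|e(z_i)\|/3\le\|v_i\|\le d(z_i)$, and

$$\|z_{i+1}-y\|^2\le\|z_i-y\|^2-\|v_i\|^2\quad\text{for all }y\in F. \tag{4}$$

*Proof.* By convexity, $z_{i+1}$ is the projection of $z_i$ onto a polyhedron containing $F$. This gives (4) and the upper bound. Since $|\xi^j_\alpha|\le1$, the constraints in Step 3 force $\max_{I_k}|p_{v_i}|\ge e_k(z_i)$. The lower bound now follows from (3). □

To bound $d$ by $\|e\|$, fix $z\notin F$. Let $\hat z$ be its projection onto $F$, and put $\hat p=p_{\hat z}$ and $d=d(z)$. The constraints are convex, jointly continuous, compactly indexed and strictly feasible. Hence the normal cone to $F$ at $\hat z$ is generated by the subgradients of the active constraints [12, Ch. VI]. There are therefore finitely many active pairs $(j_l,\beta_l)$, subgradients $\xi_l$ of $h^{j_l}$ at $\hat p(\beta_l)$, and numbers $\lambda_l>0$ such that

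$$\int\langle g,q\rangle=\sum_l\lambda_l\langle\xi_l,q(\beta_l)\rangle \tag{5}$$

for all $q$ of degree at most $N$, where $g\triangleq(2N+1)(p_z-\hat p)$. Note that $\|g\|_2=\sqrt{2N+1}\,d$.

Let $\nu$ and $\theta$ be the measures which place at $\beta_l$ the masses

$$\nu_l\triangleq\lambda_l\langle\xi_l,\hat p(\beta_l)-p^*(\beta_l)\rangle,\qquad\theta_l\triangleq\lambda_l\langle\xi_l,\hat p'(\beta_l)\rangle/N,$$

and let $M_s\triangleq(\sum_k\nu(I_k)^s)^{1/s}$.

**Lemma 2.2.** (i) $\nu_l\ge\lambda_l$ and $|\theta_l|\le R\nu_l$. If $\beta_l\notin B$, then $|\theta_l|\le\eta\nu_l$.

(ii) $d^2\le M_2\|e(z)\|$.

(iii) $M_2\le4R\sqrt{2N+1}\,d$.

*Proof.* (i) Write $j=j_l$. The subgradient inequality gives

$$\nu_l\ge\lambda_l\,[u^j(\beta_l)-h^j(p^*(\beta_l))]=\lambda_l|\phi^j(z^*,\beta_l)|\ge\lambda_l .$$

Bernstein's inequality gives $|\theta_l|\le R\lambda_l$. If $\beta_l\notin B$, then for $\alpha$ near $\beta_l$, on either side,

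$$\langle\xi_l,\hat p(\alpha)-\hat p(\beta_l)\rangle\le h^j(\hat p(\alpha))-h^j(\hat p(\beta_l))\le u^j(\alpha)-u^j(\beta_l).$$

Divide by $|\alpha-\beta_l|$, let $\alpha\to\beta_l$ from each side, and use Assumption 3. We obtain $|\theta_l|\le\eta\lambda_l|\phi^j(z^*,\beta_l)|\le\eta\nu_l$.

(ii) Taking $q=p_z-\hat p$ in (5) gives $d^2\le\sum_l\lambda_l\phi^{j_l}(z,\beta_l)\le\sum_k e_k(z)\nu(I_k)$.

(iii) Taking $q=\hat p-p^*$ gives $\nu(\mathbb T)\le2R\|g\|_2$. Also $M_2\le2\nu(\mathbb T)$. □

Parts (ii) and (iii) give the usual error bound, with its factor $\sqrt N$. The next lemma is the means of removing that factor.

**Lemma 2.3.** Let $1\le K\le\tau N$, $1<s\le2$ and $t=s/(s-1)$. Every real trigonometric polynomial $w$ of degree less than $K$ satisfies

$$\Big|\int w\,d\nu-\int\tilde w\,d\theta\Big|\le\Delta_s\|w\|_t,\qquad\Delta_s\triangleq3R\|g\|_2+C_sR\,\frac KN\|\nu^K\|_s, \tag{6}$$

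where $C_s$ depends only on $s$.

*Proof.* Let $Q\triangleq w(\hat p-p^*)-\tilde w\hat p'/N$. The expression to be estimated is $\sum_l\lambda_l\langle\xi_l,Q(\beta_l)\rangle$. Write $Q=Q_0+2\operatorname{Re}Q_+$, where $Q_0$ has degree at most $N$ and $Q_+$ contains the frequencies above $N$. Since $\|Q_0\|_2\le\|Q\|_2\le3R\|w\|_2$, equation (5) shows that $Q_0$ contributes at most $3R\|g\|_2\|w\|_t$.

The product $wp^*$ has degree at most $N$, so it does not affect $Q_+$. Write $w=\sum_k w_ke^{\mathrm ik\alpha}$ and $\hat p=\sum_{a=0}^{2N}c_ae^{\mathrm i(N-a)\alpha}$. Then

$$w\hat p-\frac{\tilde w\hat p'}N=\sum_{k,a}\Big(1-\frac{N-a}{N}\operatorname{sgn}k\Big)w_kc_a\,e^{\mathrm i(N+k-a)\alpha}.$$

A frequency above $N$ occurs only if $0\le a<k<K$, and the factor in parentheses is then $a/N$. Consequently

$$Q_+=e^{\mathrm iN\alpha}\,\Pi_+\big[(\Pi_+w)\,Y\big],\qquad Y\triangleq\frac1N\sum_a(K-|a-K|)_+\,c_ae^{-\mathrm ia\alpha}.$$

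Indeed $(K-|a-K|)_+=a$ for $0\le a\le K$, and the terms with $a>K$ are removed by the outer $\Pi_+$.

Now $e^{\mathrm iN\alpha}Y$ is $K/N$ times the convolution of $\hat p$ with $e^{\mathrm i(N-K)\alpha}\Phi_K$. Hence $|Y|\le KR/N$, and Riesz's theorem gives $\|Q_+\|_t\le C(K/N)R\|w\|_t$, with $C$ depending only on $t$.

Finally, $e^{-\mathrm iN\alpha}Q_+$ has degree less than $K$. By Lemma 2.2(i) and Proposition A1(iii), $2\operatorname{Re}Q_+$ contributes at most $2\int|Q_+|\,d\nu\le28\|Q_+\|_t\|\nu^K\|_s$. □

We can now prove the error bound, of which (2) is a special case.

**Theorem 2.1.** Suppose that Assumptions 1–3 hold with $\eta<1$. There is an $H\ge1$, depending only on $\eta$, $\tau$, $R$ and $J$, such that

$$d(z)\le H\|e(z)\|\quad\text{for all }z\in\mathbb R^n. \tag{7}$$

If $J=0$, one may take $H=CR(1-\eta)^{-1}\max\{\tau^{-1},R(1-\eta)^{-1}\}$ with $C$ absolute.

*Proof.* Let $z\notin F$. By Lemma 2.2(ii) it suffices to show that $M_2\le Hd$.

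Let $1\le K\le\tau N$ and apply (6) with $s=2$ and $w=\Phi_K*\nu^K$. For this choice,

$$\|w\|_2\le\|\nu^K\|_2,\qquad\int w\,d\nu=\|\nu^K\|_2^2,\qquad\Big|\int\tilde w\,d\theta\Big|\le\|\nu^K\|_2\|\theta^K\|_2 .$$

Since $\Phi_K\ge0$ and $\|\Phi_K\|_2\le\sqrt K$, Lemma 2.2(i) gives $\|\theta^K\|_2\le\eta\|\nu^K\|_2+R\sqrt K\,\nu(B)$. Therefore

$$(1-\eta)\|\nu^K\|_2\le\Delta_2+R\sqrt K\,\nu(B). \tag{8}$$

If $J>0$, apply (6) again, with the polynomial $w$ of Proposition A2. It satisfies $w\ge\eta|\tilde w|$ everywhere, $w-R|\tilde w|\ge1$ on $B$, and $\|w\|_2\le C_B/\sqrt K$. Hence, by Lemma 2.2(i),

$$\nu(B)\le\int w\,d\nu-\int\tilde w\,d\theta\le C_B\Delta_2/\sqrt K .$$

If $J=0$, put $C_B=0$. In both cases (8) gives $\|\nu^K\|_2\le\Lambda\Delta_2$, where $\Lambda\triangleq(1+RC_B)/(1-\eta)$.

Now let $c\triangleq\min\{\tau,1/(2C_2R\Lambda)\}$ and $K=\lfloor cN\rfloor$. If $K\ge1$, the second term of $\Delta_2$ can be absorbed, leaving $\|\nu^K\|_2\le6R\Lambda\|g\|_2$. Since $K\ge cN/2$, Proposition A1(ii) yields

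$$M_2\le\frac{\pi^2}{4K}\sqrt{2N}\cdot6R\Lambda\sqrt{2N+1}\,d\le\frac{CR\Lambda}{c}\,d .$$

If $K=0$, then $N<1/c$, and the same bound follows from Lemma 2.2(iii). □

**Theorem 2.2.** Suppose that Assumptions 1–3 hold with $\eta<1$. For every $z_0$, the sequence generated by Algorithm 1 converges to a point $z_\infty\in F$, and for all $i$:

(i) $\|v_i\|\le d(z_i)\le3H\|v_i\|$;

(ii) $d(z_{i+1})^2\le\big(1-1/(9H^2)\big)\,d(z_i)^2$;

(iii) $\|z_i-z_\infty\|\le2d(z_i)$.

*Proof.* Part (i) combines Lemma 2.1 with (7). Part (ii) follows from (i) and (4), with $y$ the projection of $z_i$ onto $F$. By (4), all later iterates lie within $d(z_i)$ of this $y$. The sequence is therefore Cauchy, and its limit satisfies (iii). □

No line search is needed, and nothing is assumed about the local maximizers. By (iii), the total change in the design is at most twice the least possible. If the nondegeneracy required in [1] holds uniformly, then the quadratic rate is also uniform.

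**Theorem 2.3.** In Theorem 2.2, let the $h^j$ be linear and the $u^j$ twice continuously differentiable. Let $\rho\in(0,1]$ be such that, for each $j$ and each $\alpha\in A_j$, at least one of the following holds:

$$\phi^j(z_\infty,\alpha)\le-\rho,\qquad|\phi^j_\alpha(z_\infty,\alpha)|\ge\rho N,\qquad\phi^j_{\alpha\alpha}(z_\infty,\alpha)\le-\rho N^2. \tag{9}$$

Suppose that $d(z_i)\le\rho/8$, and that $S_i$ contains every local maximizer of each $\phi^j(z_i,\cdot)$ on each $A_j\cap I_k$ whose value is at least $-\rho/8$. Then

$$d(z_{i+1})\le(4H/\rho)\,d(z_i)^2 .$$

*Proof.* Fix $j$, and put $f=\phi^j(z_i,\cdot)$ and $y=h^j(p_{v_i}(\cdot))$, so that $\phi^j(z_{i+1},\cdot)=f+y$. Since $\|z_i-z_\infty\|\le\rho/4$, Bernstein's inequality shows that $f$ satisfies (9) with $3\rho/4$ in place of $\rho$. Also $|y|\le\rho/8$ and $|y'|\le N\rho/8$.

Let $I$ be a component of $A_j\cap I_k$, and suppose that $f+y$ has a positive maximum on $I$, attained at $\alpha'$. Then $f(\alpha')>-\rho/8$. The point $\alpha'$ is not a local maximizer of $f$ on $I$, since Step 3 would then give $(f+y)(\alpha')\le0$.

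We claim that $|f'(\alpha')|\le|y'(\alpha')|$. At an interior point, $f'=-y'$. At the left end of $I$ we have $0\le f'\le-y'$, and the right end is symmetric.

The first two alternatives in (9) thus fail for $f$ at $\alpha'$, so $f''(\alpha')\le-3\rho N^2/4$. It follows that $f'(\alpha')\ne0$, and that $f$ increases in a direction pointing into $I$. Move in this direction until $f'$ vanishes or $I$ ends, at $\alpha''$ say. Along the way $f$ increases and $|f'|$ decreases, so the third alternative remains in force. Hence $\alpha''$ is a local maximizer belonging to $S_i$, and

$$|\alpha''-\alpha'|\le4|y'(\alpha')|/(3\rho N^2).$$

Since $f(\alpha')\le f(\alpha'')\le-y(\alpha'')$, we obtain

$$(f+y)(\alpha')\le y(\alpha')-y(\alpha'')\le\frac4{3\rho}\|v_i\|\max_{I_k}\frac{|p_{v_i}'|}N .$$

By (3), $\|e(z_{i+1})\|\le4\|v_i\|^2/\rho$. The result follows from (7) and Lemma 2.1. □

With this choice of the sets $S_i$, accuracy $\varepsilon\le1/4$ is reached in $O(\log(2+d(z_0)/\rho)+\log\log(1/\varepsilon))$ steps. The implied constant depends only on $H$.

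## 3. A Critical Slope

We now show that the restriction $\eta<1$ cannot be relaxed, and we determine what happens beyond it. For $\eta\ge1$ let

$$\omega\triangleq\arctan\eta,\qquad\gamma\triangleq\frac{2\omega}\pi-\frac12\in[0,\tfrac12).$$

**Theorem 3.1.** Let $\eta\ge1$.

(i) Suppose that Assumptions 1–3 hold and $J=0$. For each $\varepsilon>0$ there is a $C=C(\eta,\tau,R,\varepsilon)$ such that $d(z)\le CN^{\gamma+\varepsilon}\|e(z)\|$ for all $z$. Consequently $d(z_i)\le3CN^{\gamma+\varepsilon}\|v_i\|$.

(ii) For each $N\ge2$ there is a scalar problem $-u\le p_z\le u$ which satisfies Assumptions 1–3 with $J=0$, $\tau=1$ and $R=2\sqrt{1+\eta^2}$, and there is a point $z_0\notin F$, with the following property. If $S_0$ consists of all the local maximizers on all the cells, then

$$\frac{d(z_0)}{\|v_0\|}\ge c\begin{cases}N^\gamma,&\eta>1,\\ \sqrt{\log N},&\eta=1,\end{cases}$$

where $c>0$ depends only on $\eta$.

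In (ii) we have $d(z_1)\ge d(z_0)-\|v_0\|$, so that $d(z_1)/d(z_0)\to1$ as $N\to\infty$. Thus neither Theorem 2.1 nor Theorem 2.2(ii) holds for any $\eta\ge1$.

*Proof.* (i) Choose $s\in(1,2)$ such that $s\omega<\pi/2$ and $1/s-1/2\le\gamma+\varepsilon$. Let $1\le K\le\tau N$ and put $\chi\triangleq\nu^K+\widetilde{\theta^K}$. For $w=\Phi_K*f$ with $f$ real, the left side of (6) is $|\int f\chi|$. By duality, $\|\chi\|_s\le\Delta_s$.

Since $J=0$, we have $|\theta^K|\le\eta\nu^K$. Also $\tilde\chi=\widetilde{\nu^K}-\theta^K+\int\theta^K$ and $\int\nu^K=\int\chi$. Hence

$$|\widetilde{\nu^K}|\le\eta\nu^K+b,\qquad b\triangleq|\tilde\chi|+\eta\int\chi,\qquad\|b\|_s\le C\|\chi\|_s .$$

We next use the argument by which Pichorides [13] bounded the conjugate function. The function $G\triangleq\nu^K+\mathrm i\widetilde{\nu^K}$ extends to a polynomial with positive real part in the open unit disc. By the mean value property,

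$$\int\operatorname{Re}G^s=\Big(\int\chi\Big)^s\le\|\chi\|_s^s .$$

Fix $\omega'\in(\omega,\pi/2s)$. Where $|\arg G|\le\omega'$, we have $\operatorname{Re}G^s\ge\cos(s\omega')|G|^s$. Elsewhere,

$$b\ge(1-\eta\cot\omega')\,|\widetilde{\nu^K}|\ge(1-\eta\cot\omega')\sin\omega'\,|G| .$$

It follows that $\cos(s\omega')\|G\|_s^s\le\|\chi\|_s^s+C\|b\|_s^s$, and so $\|\nu^K\|_s\le C\Delta_s$.

Take $K=\lfloor cN\rfloor$, with $c\le\tau$ small enough to absorb the second term of $\Delta_s$. Then $\|\nu^K\|_s\le C\|g\|_2$, and Proposition A1(ii) gives

$$M_2\le M_s\le CN^{1/s-1/2}d .$$

If $K=0$, the same bound follows from Lemma 2.2(iii). Lemmas 2.2(ii) and 2.1 complete the proof of (i).

(ii) Let $\kappa\triangleq\sqrt{1+\eta^2}=1/\cos\omega$ and $p(\alpha)\triangleq\kappa\cos N\alpha$. Let $\beta_k$ and $\lambda_k$, $-N<k\le N$, be the nodes and weights of Proposition A3 with $a=\omega/\pi$. Then $(-1)^kp(\beta_k)$ equals $1$ for $0<|k|<N$, and equals $\kappa$ for $k=0,N$.

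Let $\ell(\alpha)$ equal $\lambda_k$ on the arc around $k\pi/N$ where $|p|\ge1/2$, and let it be linear on the intervening arcs. For $x>0$ and $0<\zeta\le1/(2\kappa)$ define

$$u\triangleq(1-x\ell)\,U,\qquad U\triangleq\max\{1,\ (1-\zeta)|p|+\zeta\kappa\}.$$

Fix $x$ so small that $x\ell\le1/2$ and $x|\ell'|\le N/2$. Then $1/2\le u\le\kappa$.

We first check the slope. Where $|p|\le1/2$ we have $U=1$, so $|u'|/u\le N\le\eta N$. Where $|p|\ge1/2$ we have $|u'|/u=|U'|/U$. This vanishes almost everywhere on $\{U=1\}$, while on $\{U>1\}$,

$$|U'|^2/N^2=(1-\zeta)^2(\kappa^2-p^2)\le(\kappa-U)(\kappa+U)\le\eta^2 .$$

Thus $|u'|\le\eta Nu$. After $p$ and $u$ are both doubled, Assumptions 1–3 hold with $z^*=0$. Doubling does not alter the ratio to be estimated, so we omit it and take $p_{z_0}=p$.

Next we bound the step. On each cell the functions $\pm p-u$ are strictly monotone, in the same sense as $\pm p$. Indeed, $|u'|\le(1-\zeta)|p'|$ where $|p|\ge1/2$, and $|u'|\le N/2<|p'|$ elsewhere. The only local maximizers are therefore the points $k\pi/N$, for the constraint with sign $(-1)^k$. The violation there is $x\kappa\lambda_k$.

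Values $y_k$ at these $2N$ equally spaced points can be interpolated by a polynomial $q$ of degree $N$ with $\|q\|_2^2\le\sum y_k^2/2N$. Hence

$$\|p_{v_0}\|_2\le x\kappa\|\lambda\|/\sqrt{2N}. \tag{10}$$

Finally we bound the distance. For every $k$ we have $(-1)^kp(\beta_k)-u(\beta_k)\ge x\lambda_k-\zeta\kappa$. Choose $\zeta$ so small that $\zeta\kappa\sum\lambda_k\le x\|\lambda\|^2/2$. By Proposition A3(i), every feasible $q$ satisfies

$$\sqrt2\,\|p-q\|_2\ge\sum_k(-1)^k\lambda_k(p-q)(\beta_k)\ge x\|\lambda\|^2/2 . \tag{11}$$

From (10), (11) and Proposition A3(ii),

$$\frac{d(z_0)}{\|v_0\|}\ge\frac{\sqrt N\|\lambda\|}{2\kappa}\ge\frac{N^\gamma}{30\kappa}\Big(\sum_{1\le j\le N/2}j^{-4\omega/\pi}\Big)^{1/2}.$$

The sum is at least $1$, and it is at least $\frac12\log N$ when $\omega=\pi/4$. □

Some subdivision of the circle is also necessary. For the constraint $|p|\le1$ and the starting polynomial $2\cos\alpha$, the undivided problem has only two local maximizers. Two Fejér kernels then give an admissible step of length $O(1)$, whereas $d(z_0)$ is of order $\sqrt N$.

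## 4. An Implementable Version

Algorithm 1 calls for exact maximizers and for the solution of a quadratic program. Because (7) involves only the vector of violations, both can be avoided. We treat the case in which $r=1$, $h^j(y)=\pm y$ and each $u^j$ is constant, so that $\eta=0$.

As in [1], the maximizers are estimated from derivatives at mesh points. Here, however, the mesh stays fixed and the number of derivatives depends on the accuracy. The linearized constraints are combined into one, as in surrogate constraint methods [14].

Given $\varepsilon\in(0,1)$, put $D\triangleq\|z_0-z^*\|$ and $\delta\triangleq\varepsilon/(12\sqrt{2N})$. Let $L$ be the least positive integer such that $(R+D)\pi^L/L!\le\delta$. Let $T_kp$ denote the Taylor polynomial of $p$, of degree $L-1$, at the left end of $I_k$.

**Algorithm 2.**

*Data:* $z_0$, $z^*$, $R$, $\varepsilon$.

*Step 0:* Set $i=0$.

*Step 1:* For each $k$, find a pair $(j_k,\alpha_k)$ which maximizes $h^j(T_kp_{z_i}(\alpha))-u^j$, over all $j$ and all $\alpha\in A_j\cap I_k$, to within $\delta$. Set
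$$b_k=\big(h^{j_k}(T_kp_{z_i}(\alpha_k))-u^{j_k}-\delta\big)_+ .$$
If $I_k$ meets no $A_j$, set $b_k=0$.

*Step 2:* If $\max_kb_k\le\varepsilon/2$, return $z_{\rm out}=(z_i+\varepsilon z^*)/(1+\varepsilon)$ and stop.

*Step 3:* Compute the vector $a\in\mathbb R^n$ such that $\langle a,y\rangle=\sum_kb_k\,h^{j_k}(T_kp_y(\alpha_k))$ for all $y$.

*Step 4:* Set $z_{i+1}=z_i-\|b\|^2a/\|a\|^2$, increase $i$ by one and return to Step 1. □

**Theorem 4.1.** Let $r=1$, let $h^j(y)=\pm y$, let the $u^j$ be constant, and suppose that Assumptions 1 and 2 hold. Then Algorithm 2 stops after $O(H^2\log(2+D/\varepsilon))$ iterations. Its output satisfies

$$z_{\rm out}\in F,\qquad\|z_{\rm out}-z_0\|\le2d(z_0)+\varepsilon D .$$

It uses $O\big(H^2mN\log^c(2N(R+D)/\varepsilon)\big)$ real arithmetic operations and comparisons, where $c$ is an absolute constant.

*Proof.* Assume inductively that $\|z_i-z^*\|\le D$, so that $|p_{z_i}|\le R+D$. By Bernstein's inequality, $|p-T_kp|\le\delta$ on $I_k$, both for $p=p_{z_i}$ and for every feasible $p$. Hence

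$$e_k(z_i)-3\delta\le b_k\le e_k(z_i), \tag{12}$$

and $\langle a,z_i-y\rangle\ge\|b\|^2$ for all $y\in F$. Step 4 is therefore the projection onto a half space containing $F$. So (4) holds with $v_i=z_{i+1}-z_i$, and this continues the induction.

Applying (3) to each Taylor coefficient gives

$$\Big(\sum_k|T_kp_y(\alpha_k)|^2\Big)^{1/2}\le3\|y\|\sum_{l<L}\frac{\pi^l}{l!}\le3e^\pi\|y\| ,$$

so that $\|a\|\le3e^\pi\|b\|$. If the test in Step 2 fails, then (12) gives $\|e(z_i)\|\le\|b\|+\varepsilon/4\le2\|b\|$. By (7),

$$\|v_i\|=\|b\|^2/\|a\|\ge d(z_i)/(6e^\pi H).$$

Thus $d(z_i)^2$ decreases by the factor $1-(6e^\pi H)^{-2}$. Since $d(z_0)\le D$, and $d(z_i)>\varepsilon/2$ whenever the test fails, the bound on the number of iterations follows.

When the test succeeds, (12) shows that all the violations at $z_i$ are at most $\varepsilon$. Assumption 2 then gives $z_{\rm out}\in F$. By (4), $\|z_i-z_0\|\le2d(z_0)$, and clearly $\|z_{\rm out}-z_i\|\le\varepsilon D$.

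It remains to count operations. Let $\mathcal L=\log(2N(R+D)/\varepsilon)$, so that $L=O(\mathcal L)$. All the Taylor coefficients are obtained by $O(L)$ fast Fourier transforms, and $a$ is obtained by the transposed computation. Step 1 maximizes $O(mN)$ polynomials of degree less than $L$. When a cell is rescaled to unit length, these have Lipschitz constant $O(R+D)$. Their critical points can be located to the required accuracy by bisection with Sturm sequences, at a cost polynomial in $\mathcal L$ for each. □

## 5. Conclusion

Under Assumptions 1–3, and with the circle divided into $2N$ cells, Newton's method contracts the distance to the feasible set at a rate independent of $N$ exactly when the slope parameter $\eta$ is less than one. In that range the linear independence assumption of [1] is not needed, because the error bound (7) takes its place. Beyond it, for bounds without break points, the worst ratio of distance to step length has exponent $(2/\pi)\arctan\eta-1/2$.

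The lower bound in Theorem 3.1 concerns a single step. We have not determined the total number of iterations needed when $\eta\ge1$. Nor do our results cover rational responses, such as those of [8].

## Appendix

We collect here three facts about trigonometric polynomials. The first is standard, and its part (i) is proved by Gallagher's argument [15]. For a positive integer $M$, let $I_k^M\triangleq[k\pi/M,(k+1)\pi/M]$, $0\le k<2M$.

**Proposition A1.** Let $1<s\le2$ and $t=s/(s-1)$. Let $\nu$ be a finite nonnegative measure, and let $q$ be a trigonometric polynomial with values in $\mathbb C^r$.

(i) If $q$ has degree at most $M$, then $\sum_k\max_{I_k^M}|q|^t\le2M(1+\pi t)\|q\|_t^t$.

(ii) If $1\le K\le M$, then $\big(\sum_k\nu(I_k^M)^s\big)^{1/s}\le(\pi^2/4K)(2M)^{1/s}\|\nu^K\|_s$.

(iii) If $q$ has degree at most $K$, then $\int|q|\,d\nu\le14\|q\|_t\|\nu^K\|_s$.

*Proof.* (i) On each interval $I=I_k^M$,

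$$\max_I|q|^t\le\frac M\pi\int_I|q|^t\,d\alpha+t\int_I|q|^{t-1}|q'|\,d\alpha .$$

Sum over $k$, and apply the inequalities of Hölder and Bernstein.

(ii) We have $\Phi_K(\alpha)=K^{-1}\sin^2(K\alpha/2)/\sin^2(\alpha/2)\ge4K/\pi^2$ for $|\alpha|\le\pi/K$. Hence $\nu^K\ge(4K/\pi^2)\nu(I_k^M)$ on $I_k^M$. Integrate the $s$th power.

(iii) Combine (i) and (ii), with $M=K$, by Hölder's inequality. The resulting constant is $(\pi^2/2)(1+\pi t)^{1/t}$, which is less than $14$. □

The second fact provides the weight used at the break points.

**Proposition A2.** Let $0\le\eta<1$, $R\ge1$ and $J\ge1$. There is a $C_B=C_B(\eta,R,J)$ with the following property. For every $K\ge1$ and every set $B\subset\mathbb T$ of $J$ points, there is a real trigonometric polynomial $w$, of degree less than $K$, such that

$$w\ge\eta|\tilde w|\ \text{ on }\mathbb T,\qquad w-R|\tilde w|\ge1\ \text{ on }B,\qquad\|w\|_2\le C_B/\sqrt K .$$

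*Proof.* Choose $b\in(1/2,1)$ such that $\eta\tan(b\pi/2)\le1$. For $0<\sigma\le1$ let

$$G(\alpha)\triangleq\Big(\frac{\sigma}{1-(1-\sigma)e^{\mathrm i\alpha}}\Big)^b=\sum_{k\ge0}g_ke^{\mathrm ik\alpha}.$$

The $g_k$ are nonnegative, $\sum g_k=1$ and $\sum kg_k\le1/\sigma$. Therefore

$$|G(\alpha)-1|\le|\alpha|/\sigma,\qquad|G-\Phi_K*G|\le1/(K\sigma).$$

For $|\alpha|\le\pi$ we have $|1-(1-\sigma)e^{\mathrm i\alpha}|\ge|\alpha|/\pi$. Hence $|G(\alpha)|\le\min\{1,(\pi\sigma/|\alpha|)^b\}$, and so $\|G\|_2^2\le2b\sigma/(2b-1)$. Moreover, $G$ takes its values in the convex cone $|\arg|\le b\pi/2$.

Choose $X\ge2$ so large that

$$\epsilon_X\triangleq J\big(2/X+(\pi/X)^b\big)\le1/(2+2R).$$

If $K<X^{2J^2+1}$, take $w\equiv1$. Otherwise, consider the $J^2+1$ disjoint intervals $(X^{2l}/K,X^{2l+2}/K)$, $0\le l\le J^2$. One of them contains no distance between two points of $B$. For this $l$, put $\sigma=X^{2l+1}/K\le1$ and

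$$W(\alpha)\triangleq\sum_{\beta\in B}(\Phi_K*G)(\alpha-\beta),\qquad w\triangleq2\operatorname{Re}W .$$

Since $W$ has real mean and no negative frequencies, $\tilde w=2\operatorname{Im}W$. Since $W$ takes its values in the cone above, $w\ge\eta|\tilde w|$. The bound on $\|w\|_2$ follows from that on $\|G\|_2$.

Any two points of $B$ are at distance at most $\sigma/X$ or at least $\sigma X$, and $K\sigma\ge X$. At a point of $B$, each term of $W$ is therefore within $2/X$ of $1$, or within $1/X+(\pi/X)^b$ of $0$. At least one term is of the first kind. Thus $W$ is within $\epsilon_X$ of a positive integer there, and $w-R|\tilde w|\ge2-2(1+R)\epsilon_X\ge1$. □

The nodes in the last proposition are a periodic form of those in Levinson's example, which shows that Kadec's $1/4$ theorem is sharp [5].

**Proposition A3.** Let $N\ge2$ and $0<a<1/2$. Put $\beta_0=0$, $\beta_N=\pi$ and $\beta_{\pm k}=\pm(k-a)\pi/N$ for $1\le k<N$. Define

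$$P(\alpha)\triangleq\prod_{-N<k\le N}2\sin\frac{\alpha-\beta_k}2,\qquad\lambda_k\triangleq1/|P'(\beta_k)| .$$

Then:

(i) $\big|\sum_k(-1)^k\lambda_kq(\beta_k)\big|\le\sqrt2\,\|q\|_2$ for every scalar $q$ of degree at most $N$;

(ii) $\lambda_j\ge N^{2a-1}j^{-2a}/15$ for $1\le j\le N/2$.

*Proof.* (i) In the variable $\zeta=e^{\mathrm i\alpha}$, the polynomial $P$ is a unimodular constant times $\zeta^{-N}\prod_k(\zeta-e^{\mathrm i\beta_k})$. If $q=\sum q_ke^{\mathrm ik\alpha}$, the rational function $q/P$ therefore has modulus $|q_{-N}|$ at $0$ and $|q_N|$ at $\infty$. The residue theorem, applied to $(q/P)\,d\zeta/\zeta$, gives

$$\Big|\sum_kq(\beta_k)/P'(\beta_k)\Big|\le|q_N|+|q_{-N}|\le\sqrt2\,\|q\|_2 .$$

The signs of the $P'(\beta_k)$ alternate, and (i) follows.

(ii) For the equally spaced nodes $(k-a)\pi/N$, $-N<k\le N$, the corresponding derivative at $\beta_j$ has modulus $2N$. Put $x=\pi/2N$. Comparing the two products factor by factor gives

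$$\frac{|P'(\beta_j)|}{2N}=\frac{\sin(j-a)x}{\sin jx}\cdot\frac{\sin(N-j+a)x}{\sin(N-j)x}\cdot\prod_{k=1}^{N-1}\frac{\sin(j+k-2a)x}{\sin(j+k)x}.$$

The first factor is at most $1$, and the second is at most $3/2$. Since $\log\sin$ is concave and $\cot$ is decreasing on $(0,\pi)$, the last product is at most

$$\exp\Big(-2a\sum_{k=1}^{N-1}x\cot(j+k)x\Big)\le\Big(\frac{\sin(j+1)x}{\sin(j+N)x}\Big)^{2a}\le\Big(\frac{\sqrt2\,\pi j}N\Big)^{2a}\le5\Big(\frac jN\Big)^{2a}.$$

Hence $|P'(\beta_j)|\le15N(j/N)^{2a}$, which is (ii). □
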